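# A short proof of the global convergence of the sequential injective algorithm: application to the regularized smoothing Newton algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Hayashi proved that the sequential injective algorithm converges globally for a weakly univalent equation with a nonempty bounded solution set. His proof quotes a stability theorem that rests on topological degree. We give a short direct proof whose only topological step is one use of Brouwer's fixed point theorem. It applies on $\mathbb{R}^n$, and on any domain whose interior contains the closure of the solution set. An example shows that this condition on the domain cannot be dropped. We then prove the application to mixed nonlinear second-order cone complementarity problems with a continuously differentiable Cartesian $P_0$ function and a nonempty bounded solution set.

## 1 Sequential injective algorithm and its convergence

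Let $H:\mathcal D\subseteq\mathbb{R}^n\to\mathbb{R}^n$ be continuous. We are concerned with the vector equation

$$H(w)=0. \tag{1.1}$$

The main theorem of Hayashi [5, Thm. 1.1] says that (1.1) can be solved by computing approximate zeros of injective approximations of $H$. The difficulty is to keep these approximate zeros bounded. In [5] this is deduced from the stability theorem for weakly univalent functions [2, Cor. 3.6.5], which goes back to Gowda and Sznajder [4]; see also [9]. That route needs the topological degree and the theorem that a continuous injection has degree $\pm1$.

This section contains a complete proof that uses neither degree theory nor invariance of domain. Sections 2 and 3 concern only the application [5, Thm. 3.4].

### 1.1 Weak univalence and assumptions

**Definition 1.1** [2, Sec. 3.6] *The function $H$ is weakly univalent if it is a limit of continuous injective functions, uniformly on bounded subsets of $\mathcal D$.*

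**Assumption A** *$H$ is weakly univalent, and $Z:=H^{-1}(0)$ is nonempty and bounded.*

We write $B(0,\delta)$ for the open ball of radius $\delta$. Of the domain we require that

$$\operatorname{cl}Z\subseteq\operatorname{int}\mathcal D. \tag{1.2}$$

This is automatic for $\mathcal D=\mathbb{R}^n$, the setting of the lemma quoted in [5]. Condition (1.2) is not written in [5, Thm. 1.1], but the proof there uses it, since it evaluates $H$ on $\operatorname{cl}(Z+B(0,\delta))$. Example 1.1 shows that the statement is false without it.

### 1.2 The algorithm and a direct convergence proof

In the following algorithm, each $\tilde H_k$ is a continuous injection into $\mathbb{R}^n$, defined on $\mathcal D$ or on a larger set. The functions $\tilde H_k$ and the tolerances $\beta_k\ge0$ may be chosen during the run, provided that $\beta_k\to0$ and $\tilde H_k\to H$ uniformly on bounded subsets of $\mathcal D$.

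**Algorithm 1 (Sequential injective algorithm [5])**

> **Step 0** Take $w^0\in\mathcal D$, $\tilde H_0$ and $\beta_0$. Put $k:=0$.
>
> **Step 1** Stop if $w^k\in Z$.
>
> **Step 2** Compute $w^{k+1}$ with $\|\tilde H_k(w^{k+1})\|\le\beta_k$.
>
> **Step 3** Select $\tilde H_{k+1}$ and $\beta_{k+1}$, increase $k$ by one, and return to Step 1.

**Assumption B** *The inequality in Step 2 has a solution for every $k$.*

We use three textbook facts.

- **Brouwer's fixed point theorem.** A continuous map of a closed ball in $\mathbb{R}^n$ into itself has a fixed point. Hence so does every bounded continuous map $\mathbb{R}^n\to\mathbb{R}^n$.
- **The Stone–Weierstrass theorem.** If continuous real functions $G_1,\dots,G_n$ separate the points of a compact set, then every continuous real function on that set is a uniform limit of polynomials in $G_1,\dots,G_n$.
- **Null sets.** A polynomial map $\mathbb{R}^n\to\mathbb{R}^n$, being locally Lipschitz, sends sets of measure zero to sets of measure zero.

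The next lemma is a familiar consequence of invariance of domain, but we prove it directly. The idea of combining a polynomial approximate inverse with a radial projection comes from Kulpa's proof of invariance of domain [7], as presented by Tao [10, Sec. 6.2].

**Lemma 1.1** *Let $U\subseteq\mathbb{R}^n$ be bounded and open, and let $G:\operatorname{cl}U\to\mathbb{R}^n$ be continuous and injective. If $\|G(a)\|<\min_{\partial U}\|G\|$ for some $a\in U$, then $G$ has a zero in $U$.*

**Proof.** After translating $U$ and scaling $G$, we may assume that $a=0$ and $\|G(0)\|<1<\min_{\partial U}\|G\|$. Then

$$C:=\{x\in\operatorname{cl}U:\|G(x)\|\le1\}$$

is a compact subset of $U$ that contains some ball $B(0,r)$. Fix a continuous $\chi:\mathbb{R}^n\to[0,1]$ equal to $1$ on $C$ and to $0$ outside $U$.

Since $G$ is injective, its components separate points. So there is a polynomial map $Q:\mathbb{R}^n\to\mathbb{R}^n$ with

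$$\max_{x\in\operatorname{cl}U}\|x-Q(G(x))\|<r. \tag{1.3}$$

The image of the unit sphere under $Q$ has measure zero, so it misses arbitrarily small vectors. Subtracting such a vector from $Q$, we keep (1.3) and ensure that *$Q$ has no zero on the unit sphere*.

Suppose that $G$ has no zero. Then

$$T(x):=\chi(x)\left[x-Q\!\left(\frac{G(x)}{\min\{1,\|G(x)\|\}}\right)\right]\qquad(x\in\operatorname{cl}U),$$

extended by $0$, is bounded and continuous on $\mathbb{R}^n$. Let $x$ be a fixed point of $T$. Outside $C$ we have $\|T\|<r$ by (1.3), while every point outside $C$ has norm at least $r$. Hence $x\in C$. But there $T(x)=x$ reads $Q\big(G(x)/\|G(x)\|\big)=0$, a contradiction. Thus $G$ has a zero, which cannot lie on $\partial U$. ■

**Theorem 1.1** *Let Assumptions A and B hold, and let $\mathcal D$ satisfy (1.2), for instance $\mathcal D=\mathbb{R}^n$. Unless Algorithm 1 stops at a solution, $\operatorname{dist}(w^k,Z)\to0$. In particular, $\{w^k\}$ is bounded and all its accumulation points solve (1.1).*

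**Proof.** By (1.2) and continuity, $Z$ is compact. Fix $a\in Z$. Let $\delta>0$ be so small that $U:=Z+B(0,\delta)$ has its closure in $\mathcal D$. Since $\partial U$ misses $Z$,

$$\|H(a)\|=0<\min_{\partial U}\|H\|.$$

As in [5], put $G_k:=\tilde H_k-\tilde H_k(w^{k+1})$. By Step 2, $G_k\to H$ uniformly on $\operatorname{cl}U$. Hence $\|G_k(a)\|<\min_{\partial U}\|G_k\|$ for all large $k$, and Lemma 1.1 gives a zero of $G_k$ in $U$. By injectivity, this zero is $w^{k+1}$. As $\delta$ is arbitrarily small, $\operatorname{dist}(w^k,Z)\to0$. The remaining claims follow because $Z$ is compact. ■

**Remark** One could also avoid degree theory by first proving invariance of domain and then showing that $G(U)$ meets a suitable ball in a relatively open and closed set. The proof above is shorter than that route because it applies Kulpa's idea at once to the whole ball. It needs no connectedness argument, no continuity of $G^{-1}$, no Tietze extension and no separate lemma on stable zeros.

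**Example 1.1** Let $\mathcal D=\{(s,t):t\ge|s|/(1+s^2)\}$ and $H(s,t)=(0,t)$. Then $Z=\{(0,0)\}$ lies on $\partial\mathcal D$. The continuous injections $\tilde H_k(s,t)=((\arctan s)/(k+1),\,t)$ converge uniformly to $H$. With $\beta_k=2/(k+1)$ and $w^0=(0,1)$, the points $w^{k+1}=(k+1,1/(k+1))\in\mathcal D$ satisfy Step 2. Assumptions A and B hold, yet $\{w^k\}$ is unbounded.

## 2 Regularized smoothing Newton algorithm for second-order cone complementarity problems

Let $\mathcal K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_m}\subseteq\mathbb{R}^n$, where $\mathcal K^1=\mathbb{R}_+$ and $\mathcal K^{\nu}=\{(s,v)\in\mathbb{R}\times\mathbb{R}^{\nu-1}:s\ge\|v\|\}$ for $\nu\ge2$. Let $F=(F_1,F_2):\mathbb{R}^n\times\mathbb{R}^\ell\to\mathbb{R}^n\times\mathbb{R}^\ell$ be continuously differentiable. The mixed nonlinear second-order cone complementarity problem asks for $w=(x,y,p)$ with

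$$x,y\in\mathcal K,\qquad x^\top y=0,\qquad y=F_1(x,p),\qquad F_2(x,p)=0. \tag{2.1}$$

The constructions in this section are those of [3, 5, 6].

### 2.1 The equivalent vector equation

Let $P_{\mathcal K}$ be the Euclidean projection onto $\mathcal K$. The conditions $x,y\in\mathcal K$ and $x^\top y=0$ hold exactly when $x=P_{\mathcal K}(x-y)$; see [3]. So the solutions of (2.1) are the zeros of

$$H_{\rm NR}(w):=\big(x-P_{\mathcal K}(x-y),\ F_1(x,p)-y,\ F_2(x,p)\big).$$

### 2.2 Smoothed and regularized functions

Fix a continuously differentiable convex function $\hat g:\mathbb{R}\to\mathbb{R}$ with

$$0<\hat g'<1,\qquad \lim_{\alpha\to-\infty}\hat g(\alpha)=0,\qquad \lim_{\alpha\to\infty}(\hat g(\alpha)-\alpha)=0.$$

Put $g_\mu(\alpha):=\mu\hat g(\alpha/\mu)$ for $\mu>0$, and $g_0(\alpha):=\max\{0,\alpha\}$. On a block of dimension one, let $P_\mu:=g_\mu$. On a larger block, let

$$P_\mu(s,v):=\tfrac12g_\mu(\lambda_-)(1,-e)+\tfrac12g_\mu(\lambda_+)(1,e),\qquad\lambda_\pm:=s\pm\|v\|,$$

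where $e=v/\|v\|$, or any unit vector if $v=0$. On $\mathbb{R}^n$ we apply $P_\mu$ block by block. Then $P_0=P_{\mathcal K}$; see [3]. Define

$$H_{\mu,\varepsilon}(w):=\big(x-P_\mu(x-y),\ F_1(x,p)+\varepsilon x-y,\ F_2(x,p)+\varepsilon p\big).$$

The function $\hat g-g_0$ increases on $(-\infty,0]$, decreases on $[0,\infty)$ and tends to $0$ at $\pm\infty$. Thus $0\le g_\mu-g_0\le\hat g(0)\mu$, and

$$\|H_{\mu,\varepsilon}(w)-H_{\rm NR}(w)\|\le\sqrt m\,\hat g(0)\mu+\varepsilon\|w\|. \tag{2.2}$$

### 2.3 The algorithm

**Algorithm 2 (Regularized smoothing Newton algorithm)**

> **Step 0** Take $w^0\in\mathbb{R}^{2n+\ell}$, $\rho\in(0,1)$ and $\sigma\in(0,1/2)$. Put $k:=0$.
>
> **Step 1** Stop if $H_{\rm NR}(w^k)=0$. Otherwise select $\mu_k,\varepsilon_k,\beta_k>0$.
>
> **Step 2** Put $\Psi:=H_{\mu_k,\varepsilon_k}$ and $v:=w^k$, and repeat the following.
>
> - **2.1** Solve $\Psi(v)+\Psi'(v)d=0$, where $\Psi'$ is the Jacobian matrix.
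> - **2.2** If $\|\Psi(v+d)\|\le\beta_k$, leave the loop with $w^{k+1}:=v+d$.
> - **2.3** Take the largest $t\in\{1,\rho,\rho^2,\dots\}$ with $\|\Psi(v+td)\|^2\le(1-2\sigma t)\|\Psi(v)\|^2$, and replace $v$ by $v+td$.
> - **2.4** If $\|\Psi(v)\|\le\beta_k$, leave the loop with $w^{k+1}:=v$.
>
> **Step 3** Increase $k$ by one and return to Step 1.

We allow any selection rule for which $(\mu_k,\varepsilon_k,\beta_k)\to0$. This includes the rule of [5, Algorithm 2], which bounds all three parameters by decreasing geometric sequences.

## 3 Global convergence for Cartesian $P_0$ functions

To apply Theorem 1.1, we must check that $H_{\mu,\varepsilon}$ is injective and that Step 2 ends. In [5], injectivity is inferred from nonsingularity of the Jacobian, which by itself gives only local injectivity. For termination, [5] refers to the monotone case [6]. We obtain both from one inequality.

### 3.1 The Cartesian $P_0$ property

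Divide $z=(x,p)$ into $m+\ell$ blocks $z^i$: the $m$ blocks of $x$ determined by $\mathcal K$, followed by the entries of $p$. Divide $F$ in the same way.

**Definition 3.1** *$F$ is a Cartesian $P_0$ function if, whenever $z\ne\bar z$, there is a block $i$ with*

$$z^i\ne\bar z^i\quad\text{and}\quad(z^i-\bar z^i)^\top\big(F^i(z)-F^i(\bar z)\big)\ge0.$$

### 3.2 Injectivity, nonsingularity and level sets

The following property of the smoothing function is known from [3]. We include the verification.

**Proposition 3.1** *Let $\mu>0$. On each block, $P_\mu$ is continuously differentiable, and $q:=P_\mu(u)-P_\mu(\bar u)$ satisfies $q^\top\big(q-(u-\bar u)\big)\le0$ for all $u,\bar u$.*

**Proof.** In dimension one this follows from $0<g_\mu'<1$. In a larger block, consider the Jacobian $A(s,v)$ at a point with $v\ne0$. It has the eigenvalues $g_\mu'(\lambda_\pm)$ on the vectors $(1,\pm e)$. On their orthogonal complement it is multiplication by

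$$\frac{g_\mu(\lambda_+)-g_\mu(\lambda_-)}{\lambda_+-\lambda_-}.$$

Hence $A$ is symmetric with spectrum in $(0,1)$, and it extends continuously to $v=0$ by $A(s,0)=g_\mu'(s)I$. We have

$$q=M(u-\bar u),\qquad M:=\int_0^1A\big(\bar u+t(u-\bar u)\big)\,dt,$$

first for segments not contained in the axis $v=0$, and then for all segments by continuity. This gives continuous differentiability. The inequality holds because $M^2-M$ is negative semidefinite. ■

Part (iii) of the next theorem uses the truncation argument of Facchinei and Kanzow [1]. See Pan and Chen [8] for related results on regularization under the Cartesian $P_0$ property.

**Theorem 3.1** *Let $F$ be a continuously differentiable Cartesian $P_0$ function, and let $\Psi=H_{\mu,\varepsilon}$ with $\mu,\varepsilon>0$. Then* (i) *$\Psi$ is injective,* (ii) *$\Psi'$ is everywhere nonsingular, and* (iii) *every set $\{w:\|\Psi(w)\|\le\gamma\}$ is bounded.*

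**Proof.** Let $\Delta$ denote the value at a point $w$ minus the value at a point $\bar w$, and write $\Delta\Psi=(a,b,c)$. Proposition 3.1 with $u=x^i-y^i$ and $\bar u=\bar x^i-\bar y^i$ gives

$$(\Delta x^i-a^i)^\top(\Delta y^i-a^i)\le0\qquad(i\le m).$$

Also $\Delta y=\Delta F_1+\varepsilon\Delta x-b$ and $\Delta F_2+\varepsilon\Delta p-c=0$. With $\xi:=(a,0)$ and $\eta:=(a+b,c)$, we obtain

$$(\Delta z^i-\xi^i)^\top(\Delta F^i+\varepsilon\Delta z^i-\eta^i)\le0\qquad(i\le m+\ell). \tag{3.1}$$

(i) If $\Delta\Psi=0$, then $(\Delta z^i)^\top\Delta F^i\le-\varepsilon\|\Delta z^i\|^2$ for every $i$. Definition 3.1 forces $\Delta z=0$, and then $\Delta y=0$.

(ii) Let $\Psi'(\bar w)d=0$, write $d=(d_x,d_y,d_p)$ and $\zeta=(d_x,d_p)$, and take $w=\bar w+td$. Then $\xi,\eta=o(t)$ and $\Delta F=O(t)$, so (3.1) gives

$$(\Delta z^i)^\top\Delta F^i\le-\varepsilon t^2\|\zeta^i\|^2+o(t^2).$$

For small $t>0$, the right side is negative on every block with $\zeta^i\ne0$. Definition 3.1 forces $\zeta=0$. The second component of $\Psi'(\bar w)d=0$ then gives $d_y=0$.

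(iii) Take $\bar w=0$, and let $w$ run through a sequence on which $\Psi$ is bounded. Then $\xi$ and $\eta$ are bounded. Suppose that $z$ is unbounded. Along a subsequence, $\|z^i\|\to\infty$ for $i$ in a nonempty set $J$, while the other blocks stay bounded.

Put $\hat z^i:=\xi^i$ for $i\in J$, and $\hat z^i:=z^i$ otherwise. Then $\hat z$ and $F(\hat z)$ are bounded, and eventually $\hat z\ne z$. Definition 3.1 gives an index $i\in J$, constant along a further subsequence, with

$$(z^i-\xi^i)^\top\big(F^i(z)-F^i(\hat z)\big)\ge0.$$

Subtracting this from (3.1) yields

$$(z^i-\xi^i)^\top\big(\varepsilon z^i+F^i(\hat z)-F^i(0)-\eta^i\big)\le0.$$

The left side is $\varepsilon\|z^i\|^2+O(\|z^i\|)$, a contradiction. So $z$ is bounded, and the second component of $\Psi$ shows that $y$ is bounded too. ■

### 3.3 Convergence of the algorithm

**Theorem 3.2** *Let $F$ be a continuously differentiable Cartesian $P_0$ function, and let the solution set of (2.1) be nonempty and bounded. Then every execution of Step 2 of Algorithm 2 is well defined and finite. The algorithm either stops at a solution or generates a bounded sequence all of whose accumulation points solve (2.1).*

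**Proof.** The first claim follows by the usual argument for Armijo's rule. Fix $k$. By Theorem 3.1, the set $L:=\{v:\|\Psi(v)\|\le\|\Psi(w^k)\|\}$ is compact, and the Newton direction $d(v)=-\Psi'(v)^{-1}\Psi(v)$ is continuous. Since $\|\Psi\|^2$ is continuously differentiable,

$$\|\Psi(v+td(v))\|^2=(1-2t)\|\Psi(v)\|^2+o(t)\qquad(t\searrow0), \tag{3.2}$$

uniformly for $v\in L$. If $\Psi(v)=0$, the loop ends in Step 2.2. Otherwise (3.2) shows that the step size in Step 2.3 exists.

Suppose that the loop never ends. Then all its iterates after the first lie in $L$ and satisfy $\|\Psi(v)\|>\beta_k$. By (3.2), there is $t_0\in(0,1]$ such that the test in Step 2.3 holds at all these iterates for all $t\in(0,t_0]$. Each pass therefore multiplies $\|\Psi(v)\|^2$ by at most $1-2\sigma\rho t_0<1$. This contradicts $\|\Psi(v)\|>\beta_k>0$.

By Theorem 3.1(i) and (2.2), $H_{\rm NR}$ is weakly univalent, and Algorithm 2 is an instance of Algorithm 1 with $\mathcal D=\mathbb{R}^{2n+\ell}$, $H=H_{\rm NR}$ and $\tilde H_k=H_{\mu_k,\varepsilon_k}$. Theorem 1.1 completes the proof. ■

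Taking all $n_i=1$ gives the same conclusion for mixed complementarity problems with a continuously differentiable $P_0$ function and a nonempty bounded solution set, which contains [5, Cor. 3.4].
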